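# Causal representation learning from the support of intervention pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations paired before and after an unknown intervention identify a latent causal model if the interventions are perfect, the variables are scalar, and the noise terms are independent and recoverable from the variables. We show that these assumptions can be dropped when a system does not always respond to the same cause in the same way. The set of possible pairs then carries the causal structure, whatever policy selects the targets and values of the interventions and however strongly the noise is confounded. For continuous variables of any dimension, we identify the graph exactly and the variables up to an ambiguity that cannot be removed. For discrete variables with at least three states, we give a complete invariant, which refines Markov equivalence. Under perfect random interventions, we identify scalar variables, and generically discrete ones, without any heterogeneity.

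## 1 Introduction

An observer who watches an agent manipulate a system sees pixels before and after each action. Causal representation learning [1] asks for the variables that the agent acts on and for the causal graph between them. Brehmer, de Haan, Lippe and Cohen [2] proved that such pairs suffice, with no labels, if the agent behaves like a randomized experiment. It must pick a real-valued variable and overwrite it with a value that is independent of the state.

Real agents choose their actions after looking at the state. They often nudge a variable instead of overwriting it, and they act on positions, orientations and switches. Ref. [2] names perfect interventions as arguably its least realistic assumption. It gives counterexamples for imperfect interventions and for circle-valued variables, and it reports that learning breaks down for discrete ones.

In this paper we revisit a different assumption of Ref. [2], adopted there as a simplification: each mechanism is invertible in its noise. The state before an intervention then determines its effects exactly. We instead let the effects vary with noise that the state does not reveal. This makes the problem easier, because *the new value of a variable that was not targeted is then predictable exactly when its parents did not change*. That statement involves no probabilities, so it is unaffected by the policy, by confounding and by the decoder.

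We derive three results.

- For variables on connected manifolds, the support of the pair distribution determines the number of variables and the target of each pair. Under two conditions on the possible effects, it also determines the graph, and each variable up to mixing with its surrounding parents. This is optimal (Thm. 1).
- For discrete variables with at least three states, we determine exactly which models can be confused, under arbitrary bijective decoders (Thm. 2).
- Under perfect random interventions, the identifiability of the variables in Ref. [2] extends to non-invertible, confounded and discrete models (Thm. 3).

## 2 Related work

*Weak supervision from pairs* was studied by Locatello et al. [3] for independent factors, by von Kügelgen et al. [4] for content and style, and in Ref. [2] for unknown graphs. Li et al. [5] allow vector-valued variables and several targets, and identify an abstraction of the model. Cao et al. [6] show that logarithmically many labeled multi-target environments identify scalar models with invertible noise. Both assume perfect interventions and independent noise. Ref. [7] treats soft interventions with known targets, Gaussian variables and an observable proxy for the intervention effect.

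For *unpaired, labeled environments*, see Ref. [8]. Varıcı et al. [9] introduced surrounded nodes. Jin and Syrgkanis [10] showed that they describe the exact ambiguity under soft interventions on scalar, unconfounded variables. We reach the same ambiguity from different data, without labels, scalar variables or independent noise. Ahuja et al. [11] use the geometry of supports with polynomial decoders. Recovering a graph by deleting sinks is a standard device, used for pairs in Ref. [6].

Results on *discrete latent variables* [12, 13] rely on structure in the measurement model. Our discrete theorem is closer to the unique factorization of Cartesian graph products by Sabidussi and Vizing [14], which covers the case of an empty causal graph. Our invariant lifts Studený's standard imset [15] from sets of variables to sets of states. Its proof adapts the node elimination of Dor and Tarsi [16] and the edge reversals of Chickering [17]. We know of no earlier result that identifies a latent graph from unlabeled pairs when both the policy and the dependence between noise terms are arbitrary.

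## 3 Identifiability of latent causal models from possible pairs

This section states the results and outlines the arguments. Appendix A contains the proofs, and Appendix B examines the assumptions.

### 3.1 Setup

For a node $j$ of a directed acyclic graph (DAG) on $[n]=\{1,\dots,n\}$, we write $\mathrm{pa}_j$, $\mathrm{ch}_j$ and $\mathrm{anc}_j$ for its parents, children and strict ancestors. We put $\mathrm{fa}_j=\mathrm{pa}_j\cup\{j\}$. All spaces are separable and metrizable.

**Definition 1** (Latent causal model (LCM)). An LCM $\mathcal M$ consists of

- a DAG $\mathcal G$ on $[n]$, a state space $\mathcal Z=\prod_j\mathcal Z_j$ with $|\mathcal Z_j|\ge2$, and a noise space $\mathcal E=\prod_j\mathcal E_j$;
- continuous mechanisms $f_j:\mathcal E_j\times\mathcal Z_{\mathrm{pa}_j}\to\mathcal Z_j$ such that $(\epsilon_j,a)\mapsto(f_j(\epsilon_j;a),a)$ is surjective and proper;
- a homeomorphism $g$ from $\mathcal Z$ onto an observation space $\mathcal X$;
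- a joint distribution of the noise $\epsilon\in\mathcal E$, a target $I\in[n]\cup\{\emptyset\}$ and a value $t\in\mathcal Z_I$, whose restriction to $\{I=i\}$ has full support in $\mathcal E\times\mathcal Z_i$ for each $i\in[n]$.

An LCM is *continuous* if each $\mathcal Z_j$ is a connected manifold without boundary and each $\mathcal E_j$ is connected. It is *discrete* if all these spaces are finite.

A map is proper if preimages of compact sets are compact. So the state must determine the noise only up to a compact set, where Ref. [2] requires a single point. Apart from full support, the distribution of $(\epsilon,I,t)$ is unrestricted. The noise terms may be dependent, and the target and value may depend on the state and on the hidden noise. This includes perfect interventions, soft interventions and Gaussian nudges.

**Definition 2** (Possible pairs). Let $s(\epsilon)$ be the solution of the equations $z_j=f_j(\epsilon_j;z_{\mathrm{pa}_j})$. Let $s_{i\leftarrow t}(\epsilon)$ be the solution when the $i$-th equation is replaced by $z_i=t$. We observe only
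$$x=g(s(\epsilon)),\qquad \tilde x=g(s_{I\leftarrow t}(\epsilon)),$$
with $\tilde x=x$ if $I=\emptyset$. Let $S_i\subseteq\mathcal X^2$ be the set of pairs obtained with target $i$ as $(\epsilon,t)$ varies, and let $S=\bigcup_iS_i$.

The set $S$ is the support of $p(x,\tilde x)$ (Lemma 1), so models with equal pair distributions have equal $S$.

Suppose that variable $j$ has value $b$ while its parents have value $a$. If the parents change to $\tilde a$, its possible new values form the set
$$R_j(a,b;\tilde a)=\{f_j(\epsilon_j;\tilde a): f_j(\epsilon_j;a)=b\}.$$

**Definition 3** (Conditions on effects). We consider two properties of an LCM.

- **(H)** *Heterogeneous effects.* Every set $R_j(a,b;\tilde a)$ with $\tilde a\neq a$ has more than one element.
- **(C)** *Connected contexts.* For each $j$, any two states with the same $z_{\mathrm{pa}_j}$ are joined by a finite chain of possible pairs along which $z_{\mathrm{pa}_j}$ is constant.

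Condition (C) holds if a null effect is always possible, that is, if $b\in R_j(a,b;\tilde a)$ for all arguments. Then every change of a single coordinate is a possible pair. It also holds whenever $\mathcal G$ is transitively closed, since one can set the non-parents of $j$ in topological order.

For example, take $\mathcal Z_j=\mathbb R^{d_j}$, arbitrary continuous functions $h_j$, any $\delta>0$, and
$$z_j=\lambda_jh_j(z_{\mathrm{pa}_j})+\Theta_jz_{\mathrm{pa}_j}+\eta_j,$$
with noise $\lambda_j\in[0,1]$, $\|\Theta_j\|\le\delta$ and $\eta_j\in\mathbb R^{d_j}$. This model satisfies (H) and (C), even if $(\lambda_j,\Theta_j)=(1,0)$ with probability arbitrarily close to one.

### 3.2 Continuous variables

Following Refs. [9, 10], the *surrounding parents* of $j$ are
$$\mathrm{sur}_j=\{i\in\mathrm{pa}_j:\mathrm{ch}_j\subseteq\mathrm{ch}_i\}.$$
We regard the variables $z_j$ as functions on $\mathcal X$. Primes refer to a second model.

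**Theorem 1** (Identifiability under arbitrary atomic interventions). *Let $\mathcal M$ and $\mathcal M'$ be continuous LCMs on $\mathcal X$ with $S=S'$. Then $n=n'$, and the variables of $\mathcal M'$ can be relabeled so that the following hold.*

1. *$S_i=S_i'$ for all $i$. In particular, the target of every pair with $\tilde x\ne x$ is identified.*
2. *If both models satisfy (H), then $\mathrm{anc}_j=\mathrm{anc}_j'$, and $z_j'$ is a function of $z_j$ and $z_{\mathrm{anc}_j}$.*
3. *If both satisfy (H) and (C), then $\mathcal G=\mathcal G'$ and*
$$z_j'=\varphi_j(z_j;z_{\mathrm{sur}_j}),\tag{1}$$
*where each $\varphi_j(\,\cdot\,;z_{\mathrm{sur}_j})$ is a homeomorphism.*

*Conversely, every homeomorphism of $\mathcal Z$ of the form (1) gives the variables of an LCM with the same graph and pair distribution as $\mathcal M$. This LCM inherits (H) and (C) from $\mathcal M$.*

A variable without surrounding parents is thus identified up to reparameterization, whatever its dimension or topology. If the graph has no triangles, this applies to every variable that has a child. The counterexample for imperfect interventions in Ref. [2] replaces $z_2$ by $z_2+z_1$ in the graph $1\to2$, which is an instance of (1). Under (H) and (C), no other kind of ambiguity exists.

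The proof has three main ideas.

1. After removing the diagonal from $S$ and forgetting the order within pairs, there is exactly one connected component per variable.
2. Under (H), the relation $S_i$ is transitive exactly when $i$ is a sink. Dividing out sinks yields the causal order.
3. The new value of an untargeted $z_j$ is determined by the old state and the new values of its ancestors exactly when its parents are unchanged. This yields the level sets of $z_{\mathrm{pa}_j}$, and from them the graph and the variables.

### 3.3 Discrete variables

On a finite space there is no topology to reveal the targets, and the decoder is an arbitrary bijection. We call a discrete LCM *saturated* if $R_j(a,b;\tilde a)=\mathcal Z_j$ whenever $\tilde a\ne a$. This is the generic case. Any finite structural model can be written with $\mathcal E_j$ equal to the set of all functions $\mathcal Z_{\mathrm{pa}_j}\to\mathcal Z_j$ [18]. That choice is saturated, and almost every distribution of $(\epsilon,I,t)$ has full support.

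For $A\subseteq[n]$, let $\langle A\rangle$ be the formal sum of the level sets of $z_A$, which are subsets of $\mathcal X$. Define
$$U(\mathcal M)=\sum_{j=1}^n\big(\langle\mathrm{fa}_j\rangle-\langle\mathrm{pa}_j\rangle\big).\tag{2}$$
This is an integer combination of subsets of $\mathcal X$ that depends only on the graph and the decoder.

**Theorem 2** (Complete invariant for discrete LCMs). *Let $\mathcal M$ and $\mathcal M'$ be saturated discrete LCMs on $\mathcal X$ in which every variable has at least three states. The following are equivalent:*

1. *$S=S'$.*
2. *$U(\mathcal M)=U(\mathcal M')$.*
3. *Some LCM with the graph, mechanisms and decoder of $\mathcal M'$ has the pair distribution of $\mathcal M$.*

*Moreover, $U(\mathcal M)$ can be computed from $S$ in time polynomial in $|\mathcal X|$.*

Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures [19]. A *symmetry* of a DAG is a permutation of its nodes that preserves both. Two adjacent nodes are *twins* if exchanging them is a symmetry. Twins need separate treatment, since for instance the graph $1\to2$ has the same $U$ as a single variable $(z_1,z_2)$.

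Let $u_{\mathcal G}(A)=\#\{j:\mathrm{fa}_j=A\}-\#\{j:\mathrm{pa}_j=A\}$, so that $U=\sum_Au_{\mathcal G}(A)\langle A\rangle$.

**Corollary 1.** *In Thm. 2, suppose that $S=S'$ and that neither graph has twins. Then $n=n'$, and after relabeling, $\mathcal G$ and $\mathcal G'$ are Markov equivalent and $|\mathcal Z_j|=|\mathcal Z_j'|$.*

*If in addition $\mathcal G$ has no nontrivial symmetry, then $z_j'$ is a function of $z_{C_j}$. Here $C_j$ is the intersection of all sets $A\ni j$ with $u_{\mathcal G}(A)\neq0$.*

Markov equivalence thus appears in a model with no independence assumptions. It cannot be improved, because Markov equivalent DAGs have equal $u_{\mathcal G}$ [15]. The bound of three states is also sharp (Appendix B).

To prove Thm. 2, we view $S$ as a graph on $\mathcal X$ and give a local test on its edges. The test detects the changes of those variables that are sinks in some Markov equivalent DAG. Contracting the detected edges produces a smaller instance of the same problem.

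### 3.4 Perfect interventions

We finally return to the interventions of Ref. [2]. Here we need neither (H), nor (C), nor saturation.

**Theorem 3** (Identifiability under perfect interventions). *Let $\mathcal M$ and $\mathcal M'$ be LCMs on $\mathcal X$ with equal pair distributions, in each of which $(I,t)$ is independent of $\epsilon$. Assume one of the following.*

- *(a) Both are continuous with real-valued variables, and $t$ has no atoms.*
- *(b) Both are discrete, with binary variables allowed. In each model, no nontrivial combination of the numbers $\Pr(I=i,t=b)$ with coefficients in $\{0,\pm1,\pm2\}$ vanishes.*

*Then $n=n'$, and the variables agree up to a permutation and elementwise homeomorphisms.*

The condition in (b) excludes only finitely many hyperplanes of intervention distributions.

## 4 Discussion

Must an agent experiment at random for an observer to learn the causal structure of its environment? Our results say that it need not. It is enough that the agent acts on one variable at a time, that it excludes no action entirely, and that the possible effects are varied enough. The causal structure is then encoded in which changes can occur. Invertible mechanisms are the degenerate case in which this information about the graph is lost.

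These are statements about exact distributions. Like Ref. [2], we assume that the noise is preserved within a pair and that the decoder loses no information. A finite-sample guarantee for continuous variables would need a quantitative form of (H) and (C), since the informative effects may be rare.

# Appendices

## A Identifiability results

### A.1 Definitions

Within one model we identify $\mathcal X$ with $\mathcal Z$ and write $x_A$ for $z_A(x)$. We also use the following notation.

- $\Delta$ is the diagonal of $\mathcal X^2$, and $D(x,y)=\{j:x_j\ne y_j\}$.
- A *source* of $D\subseteq[n]$ is a node of $D$ with no parent in $D$. The number of sources is $\kappa(D)$, and $D$ is *rooted* if $\kappa(D)=1$. Every nonempty set has a source, and every nonempty clique is rooted.
- $\theta_A$ is the equivalence relation $x_A=y_A$ on $\mathcal X$.

Since $\mathcal Z$ is a product, $\theta_A\subseteq\theta_B$ holds exactly when $B\subseteq A$. Also $\theta_{A\cup B}=\theta_A\cap\theta_B$, and $\theta_{A\cap B}$ is the equivalence relation generated by $\theta_A$ and $\theta_B$.

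### A.2 Proof of Theorem 1

We start with two lemmata that hold for all LCMs.

**Lemma 1.** *A pair $(x,y)$ lies in $S_i$ if and only if for each $j\ne i$ there is an $\epsilon_j$ with*
$$f_j(\epsilon_j;x_{\mathrm{pa}_j})=x_j,\qquad f_j(\epsilon_j;y_{\mathrm{pa}_j})=y_j.\tag{3}$$
*Each $S_i$ is reflexive, symmetric and closed, and $S$ is the support of the pair distribution. If $(x,y)\in S_i\setminus\Delta$, then $i$ is the unique source of $D(x,y)$.*

*Proof.* Condition (3) is clearly necessary. If it holds, choose $\epsilon_i$ with $f_i(\epsilon_i;x_{\mathrm{pa}_i})=x_i$ and put $t=y_i$. Then $x=s(\epsilon)$ and $y=s_{i\leftarrow t}(\epsilon)$.

Condition (3) is symmetric, and it holds for $y=x$ by surjectivity. Along a convergent sequence in $S_i$, properness gives a convergent subsequence of the $\epsilon_j$, so (3) holds in the limit. The continuous image of a measure with full support has as its support the closure of the image set. Hence the pairs with target $i$ have support $S_i$, and those with $I=\emptyset$ lie in $\Delta\subseteq S$.

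By (3), every $j\neq i$ in $D(x,y)$ has a parent in $D(x,y)$. So only $i$ can be a source. ∎

**Lemma 2.** *Assume (H). Let $(x,y)\in S_i$, $j\ne i$ and $x_{\mathrm{pa}_j}\ne y_{\mathrm{pa}_j}$. Then there is a $\bar y$ with $(x,\bar y)\in S_i$ such that $\bar y_i=y_i$, $\bar y_{\mathrm{anc}_j}=y_{\mathrm{anc}_j}$ and $\bar y_j\ne y_j$.*

*Proof.* Let $(\epsilon,t)$ generate $(x,y)$. By (H), some $\bar\epsilon_j$ has $f_j(\bar\epsilon_j;x_{\mathrm{pa}_j})=x_j$ and $f_j(\bar\epsilon_j;y_{\mathrm{pa}_j})\ne y_j$. Replace $\epsilon_j$ by $\bar\epsilon_j$. This preserves $x$, $t$ and the new values of the ancestors of $j$. ∎

Now let $\mathcal M$ and $\mathcal M'$ be continuous with $S=S'$.

**Step 1: Targets identified.** By Lemma 1, the sets $S_i\setminus\Delta$ are nonempty, pairwise disjoint and closed in $S\setminus\Delta$. By (3), the set $S_i\setminus\Delta$ is the image of $\mathcal E\times\{(v,w)\in\mathcal Z_i^2:v\ne w\}$ under the continuous map
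$$(\epsilon,v,w)\mapsto\big(s_{i\leftarrow v}(\epsilon),s_{i\leftarrow w}(\epsilon)\big).$$

If $\mathcal Z_i$ is not homeomorphic to $\mathbb R$, it stays connected after the removal of any point. Moving $v$ and $w$ one at a time shows that $\{v\ne w\}$ is connected. Hence $S_i\setminus\Delta$ is a connected component of $S\setminus\Delta$.

If $\mathcal Z_i=\mathbb R$, the same map shows that $S_i\setminus\Delta$ has exactly two components,
$$S_i^{\pm}=\{(x,y)\in S_i:\pm(y_i-x_i)>0\}.\tag{4}$$
They are exchanged by the flip $(x,y)\mapsto(y,x)$.

The sets $S_i\setminus\Delta$ are therefore exactly the unions of a component of $S\setminus\Delta$ with its flip. The same holds for $\mathcal M'$. So $n=n'$, and $S_i=S_i'$ after relabeling. This proves part 1.

**Step 2: Sinks identified.** Assume (H) for both models from now on. If $i$ is a sink, Lemma 1 gives $S_i=\theta_{[n]\setminus\{i\}}$, which is transitive.

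Suppose instead that $i$ has a child $j$, and take $(x,y)\in S_i\setminus\Delta$. Then $x_{\mathrm{pa}_j}\ne y_{\mathrm{pa}_j}$. Lemma 2 gives $\bar y\ne y$ with $(x,\bar y)\in S_i$ and $\bar y_i=y_i$. Now $(y,x)$ and $(x,\bar y)$ lie in $S_i$, but $(y,\bar y)$ does not.

Thus $i$ is a sink exactly when $S_i$ is transitive, and the two graphs have the same sinks.

**Step 3: Ancestors identified.** Delete a common sink $j$ from both models. The remaining mechanisms still satisfy (H), and both state spaces are identified with $\mathcal X/S_j$. In both reduced models, the relation for a target $i\ne j$ is the image of $S_i$. So Step 2 applies again.

Every set $A$ that is closed under taking ancestors in $\mathcal G$ can be reached by deleting sinks one at a time. Hence $A$ is also closed under taking ancestors in $\mathcal G'$, and $\theta_A=\theta_A'$. The same holds with the models exchanged. We obtain
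$$\mathrm{anc}_j=\mathrm{anc}_j',\qquad\theta_{\mathrm{anc}_j}=\theta'_{\mathrm{anc}_j},\qquad\theta_{\mathrm{anc}_j\cup\{j\}}=\theta'_{\mathrm{anc}_j\cup\{j\}}.\tag{5}$$
This proves part 2.

**Step 4: Parents identified.** Assume also (C) for both models. Fix $j$ and put $A=\mathrm{anc}_j$. For $i\ne j$, call $(x,y)\in S_i$ *rigid* if every $\bar y$ with $(x,\bar y)\in S_i$ and $(y,\bar y)\in\theta_A$ satisfies $(y,\bar y)\in\theta_{A\cup\{j\}}$. By (5), both models have the same rigid pairs.

If $x_{\mathrm{pa}_j}=y_{\mathrm{pa}_j}$, then (3) gives $\bar y_j=x_j=y_j$, so the pair is rigid. Otherwise it is not rigid, by Lemma 2. Pairs in $S_j$ never change the parents of $j$. Therefore $S\cap\theta_{\mathrm{pa}_j}=S\cap\theta'_{\mathrm{pa}_j'}$. Taking transitive closures and using (C) yields
$$\theta_{\mathrm{pa}_j}=\theta'_{\mathrm{pa}_j'}.\tag{6}$$

Finally, $i\in\mathrm{pa}_j$ holds exactly when $\theta_{\mathrm{pa}_j}\cap\theta_{\mathrm{anc}_i}\subseteq\theta_{\mathrm{anc}_i\cup\{i\}}$. By (5) and (6), $\mathcal G=\mathcal G'$.

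**Step 5: Variables identified.** Keep $A=\mathrm{anc}_j$. We claim that $\theta_{\mathrm{fa}_j}$ is generated by $\theta_{A\cup\{j\}}$ and the sets $S_i\cap\theta_{\mathrm{pa}_j}$ with $i\in A$. By (3), all of these lie in $\theta_{\mathrm{fa}_j}$.

Conversely, let $x_{\mathrm{fa}_j}=y_{\mathrm{fa}_j}$, and take a chain from $x$ to $y$ as in (C). Steps with a target outside $A$ leave $z_A$ unchanged, so discard them. Replay the other steps, starting at $x$. To replay a step, keep its $\epsilon_A$, target and value, and use surjectivity to choose the remaining noise so that it generates the current state.

The new chain passes through the same values of $z_A$. It keeps $z_{\mathrm{pa}_j}$ constant, and hence $z_j$ as well. So it ends at a state that agrees with $y$ on $A\cup\{j\}$. This proves the claim, and (5) and (6) now give $\theta_{\mathrm{fa}_j}=\theta'_{\mathrm{fa}_j}$.

Next,
$$\mathrm{sur}_j\cup\{j\}=\mathrm{fa}_j\cap\bigcap_{c\in\mathrm{ch}_j}\mathrm{pa}_c,\qquad \mathrm{sur}_j=\mathrm{pa}_j\cap\bigcap_{c\in\mathrm{ch}_j}\mathrm{pa}_c.$$
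Hence $\theta_B=\theta_B'$ for each of these two sets $B$. The homeomorphism $g'^{-1}\circ g$ therefore induces homeomorphisms $\mathcal Z_B\to\mathcal Z_B'$ for both sets. This gives (1) and proves part 3.

**Step 6: Converse.** Let $\varphi$ be a homeomorphism of the form (1). If $p\in\mathrm{pa}_j$ and $q\in\mathrm{sur}_p$, then $j\in\mathrm{ch}_p\subseteq\mathrm{ch}_q$, so $q\in\mathrm{pa}_j$. Thus $\varphi$ induces homeomorphisms of $\mathcal Z_{\mathrm{pa}_j}$ and $\mathcal Z_{\mathrm{fa}_j}$. Write $\varphi_{\mathrm{pa}_j}$ for the first. Keep $\epsilon$ and $I$, and set
$$f_j'\big(\epsilon_j;\varphi_{\mathrm{pa}_j}(a)\big)=\varphi_j\big(f_j(\epsilon_j;a);a_{\mathrm{sur}_j}\big),\qquad t'=\varphi_I\big(t;s(\epsilon)_{\mathrm{sur}_I}\big),\qquad g'=g\circ\varphi^{-1}.$$
The new mechanisms inherit surjectivity, properness and (H). Full support is preserved because $(\epsilon,t)\mapsto(\epsilon,t')$ is a continuous surjection.

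Induction along the graph gives $s'=\varphi\circ s$ and $s'_{I\leftarrow t'}(\epsilon)=\varphi(s_{I\leftarrow t}(\epsilon))$. Here we use that an intervention on $I$ does not change $z_{\mathrm{sur}_I}$. The observed pairs are therefore identical. The relations $\theta_{\mathrm{pa}_j}$ are unchanged, so (C) is inherited too. ∎

### A.3 Proof of Theorem 2

Write $x\sim y$ if $D(x,y)$ is rooted. In a saturated model, Lemma 1 shows that $(x,y)\in S$ exactly when $x=y$ or $x\sim y$. We regard $\sim$ as a graph on $\mathcal X$. For an edge $a\sim b$, put
$$W(a,b)=\{w\ne b: w\sim a,\ w\not\sim b\}.$$
Call $(a,b)$ *matched* if each element of $W(a,b)$ has exactly one neighbor in $W(b,a)$, its *partner*. This property depends only on $S$.

Let $N[d]$ consist of the node $d$ and the nodes adjacent to it in $\mathcal G$. Call $d$ *removable* if each child $p$ of $d$ satisfies
$$\mathrm{pa}_p\subseteq N[d]\subseteq N[p].\tag{7}$$
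Sinks are removable. A *class* is a maximal set of removable nodes with a common set $N[d]$. Each class is a clique.

**Lemma 3.** *There is a DAG $\mathcal G^*$ with the same skeleton and the same $u_{\mathcal G}$ and $\kappa$ as $\mathcal G$, in which no edge points from a class of $\mathcal G$ to a node outside that class.*

*Proof.* First note that $u_{\mathcal G}$ determines $\kappa$:
$$\kappa(D)=\sum_j\big(\mathbf 1[D\cap\mathrm{pa}_j=\emptyset]-\mathbf 1[D\cap\mathrm{fa}_j=\emptyset]\big)=-\sum_{A:\,A\cap D=\emptyset}u_{\mathcal G}(A).\tag{8}$$

Let $d$ be the source of a class $J$, and put $K=\{d\}\cup\mathrm{ch}_d\supseteq J$. By (7) and acyclicity, $K$ is a clique, and each of its nodes has exactly the parents $\mathrm{pa}_d$ outside $K$. The contribution of $K$ to $u_{\mathcal G}$ telescopes to $+1$ at $\mathrm{pa}_d\cup K$ and $-1$ at $\mathrm{pa}_d$, whatever the order inside $K$.

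Reorder $K$ so that $J$ comes last. This creates no cycle, because no directed path leads from $K$ to $\mathrm{pa}_d$. All neighbors of $J$ lie in $\mathrm{pa}_d\cup K$, so no edge now leaves $J$.

These reorderings do not interfere, because the sets $K$ of different classes are disjoint. Indeed, if the sets built from $d$ and $e$ meet, then $d$ and $e$ are adjacent by (7). Say $d\to e$. Then $N[d]\subseteq N[e]$ and $\mathrm{pa}_e\subseteq N[d]$. By (7) for $e$, each child of $e$ is adjacent to $d$. So $N[d]=N[e]$, and the classes coincide. ∎

**Lemma 4.** *If $D$ is rooted and is not a clique, there are non-adjacent $p,q\in D$ such that $D\setminus\{p\}$ and $D\setminus\{q\}$ are rooted.*

*Proof.* Let $r$ be the source of $D$. Form a forest on $D$ by keeping the edge $p\to v$ whenever $p$ is the only parent of $v$ in $D$. For $p\ne r$, the set $D\setminus\{p\}$ is rooted if $p$ has no child in the forest. The set $D\setminus\{r\}$ is rooted if $r$ has exactly one. The node $r$ always has at least one, namely the second node in a topological order of $D$.

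Call a node a *leaf* if it has a parent but no child in the forest. Two leaves are never adjacent in $\mathcal G$, since one would then be the only parent in $D$ of the other. So if there are two leaves, we are done.

Otherwise the forest consists of one path $r=v_1\to\dots\to v_m$ and isolated nodes. If $m\ge3$, take $r$ and $v_m$. If $m=2$, deleting any one node leaves a rooted set, so any non-adjacent pair will do. ∎

The next lemma is the core of the proof.

**Lemma 5.** *An edge $(a,b)$ is matched if and only if $D(a,b)$ lies in a single class. In that case let $F=N[d]$ for $d\in D(a,b)$. Then*
$$W(a,b)=\{w:w\sim a,\ w_F=a_F\},\tag{9}$$
*and the partner of $w$ is obtained by replacing $w_F$ with $b_F$.*

*Proof.* "$\Leftarrow$": Let $D(a,b)$ lie in the class $J$. Computing in $\mathcal G^*$, every set $C$ satisfies
$$\kappa(C)=\kappa(C\setminus J)+\mathbf 1\big[C\cap J\ne\emptyset\text{ and }C\cap(F\setminus J)=\emptyset\big].\tag{10}$$
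If $w$ differs from $a$ on $F\setminus J$, it is therefore adjacent to both of $a,b$ or to neither. If $w$ agrees with $a$ outside $J$, it is equal or adjacent to each of them. In the remaining case, $w\sim a$ forces $w_J=a_J$, and $w\sim b$ forces $w_J=b_J$. This proves (9).

By (10), an element of $W(a,b)$ and an element of $W(b,a)$ are adjacent exactly when they agree outside $F$. This gives the unique partner.

"$\Rightarrow$": Let $D=D(a,b)$ have source $r$, and suppose that $D$ does not lie in a class. We write $D+p$ and $D-p$ for adding and deleting a node. One of the following cases occurs, where each case assumes that the earlier ones do not.

1. *$D$ is not a clique.* Take $p,q$ from Lemma 4.
2. *Some $p\notin D$ is adjacent to a node $d\in D$ but not to a node $q\in D$.*
   - (a) $D+p$ is rooted. Then $D+p-q$ is rooted too. If $p$ has a parent in $D$, that parent is not $q$, so all sources lie in the clique $D-q$ and there is only one. Otherwise $p\to r$, so $r\ne q$ and $p$ is the only source.
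   - (b) $D+p$ is not rooted.

If neither case occurs, the nodes of $D$ share the set $F=N[d]$. So (7) must fail for some child $p$ of some $d\in D$, and necessarily $p\notin D$. Note that $D+p$ is a clique.

3. *Some $q\in F-p$ is not adjacent to $p$.* Then $q\notin D$. The set $D+p+q$ is rooted, because its sources lie in the clique $D+q$.
4. *Some parent $q$ of $p$ lies outside $F$.* Then $q$ and $r$ are both sources of $D+q$ and of $D+p+q$.

Each variable has at least three states. So we can choose $c_i\notin\{a_i,b_i\}$ for every $i$, and $\bar c_i\notin\{a_i,c_i\}$ for $i\notin D$. Write $a[\dots]$ for $a$ with the listed entries substituted in the coordinates given by their subscripts. Consider the following states.

| Case | $w$ | $w_1$ | $w_2$ | Rooted | Nonempty, not rooted |
|---|---|---|---|---|---|
| 1 | $b[c_p,c_q]$ | $a[b_p,c_q]$ | $a[c_p,b_q]$ | $D,\ D-p,\ D-q$ | $\{p,q\}$ |
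| 2a | $b[c_p,c_q]$ | $a[c_p,c_q]$ | $a[c_p,b_q]$ | $D,\ D-q,\ D+p,\ D+p-q$ | $\{p,q\}$ |
| 2b | $a[c_p]$ | $b[c_p]$ | $b[c_p,c_d]$ | $D,\ \{p\},\ \{p,d\}$ | $D+p$ |
| 3 | $b[c_p,c_q]$ | $a[c_p,c_q]$ | $a[\bar c_p,c_q]$ | $D,\ D+p,\ D+p+q$ | $\{p,q\}$ |
| 4 | $a[c_q]$ | $b[c_q]$ | $b[c_p,c_q]$ | $D,\ D+p,\ \{q\},\ \{p,q\}$ | $D+q,\ D+p+q$ |

In each row and for $k=1,2$, the sets $D(w,a)$, $D(w_k,b)$ and $D(w,w_k)$ appear in the fifth column. The sets $D(w,b)$ and $D(w_k,a)$ appear in the last. So $w\in W(a,b)$ has two distinct neighbors $w_1,w_2\in W(b,a)$, and $(a,b)$ is not matched. ∎

*Proof of Thm. 2.* "$(1)\Rightarrow(2)$": We show by induction on $|\mathcal X|$ that $U$ can be computed from $S$ alone. If $|\mathcal X|=1$, there are no variables and $U=0$. Otherwise, evaluate (2) in $\mathcal G^*$, which does not change $U$. Let $T\neq\emptyset$ be the union of the classes.

*Terms with $j\notin T$.* By Lemma 5, the matched edges generate $\theta_{[n]\setminus T}$, so $S$ determines this relation. No edge of $\mathcal G^*$ leaves $T$. Hence $\kappa(D\setminus T)\le\kappa(D)$ for every $D$. Conversely, any pair in the quotient can be lifted to a pair that agrees on $T$.

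The image of $S$ in $\mathcal X/\theta_{[n]\setminus T}$ is therefore the set of possible pairs of a saturated model with graph $\mathcal G^*-T$. By induction it determines the invariant of that model. Taking preimages gives the sum of the terms of (2) with $j\notin T$.

*Terms with $j\in T$.* The terms of a class $J$ with common neighborhood $F$ telescope to $\langle F\rangle-\langle F\setminus J\rangle$.

Start from a matched edge $(a,b)$ with $D(a,b)\subseteq J$. Repeatedly replace it by an element of $W(a,b)$ together with its partner, which is again a matched edge. Let $B(a,b)$ be the set of first entries reachable in this way, including $a$. Singletons are rooted, so (9) shows that $B(a,b)$ is the level set of $z_F$ through $a$.

Different classes have different sets $F$, and hence share no level set. The collection $\mathcal B$ of all sets $B(a,b)$ therefore lists the level sets of all these $z_F$ exactly once.

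For $B\in\mathcal B$, let $B^+$ be the union of $B$ and all sets $B(b,a)$ with $B(a,b)=B$. This is the level set of $z_{F\setminus J}$ that contains $B$. Writing $[B]$ for $B$ as a term of a formal sum, the terms with $j\in T$ add up to
$$\sum_{B\in\mathcal B}\Big([B]-\frac{|B|}{|B^+|}\,[B^+]\Big),$$
which depends only on $S$.

Each round of this procedure takes time polynomial in $|\mathcal X|$ and shrinks $\mathcal X$. This also proves the claim about running time.

"$(2)\Rightarrow(1)$": By (8), the coefficients in $U$ of the sets that contain both $x$ and $y$ add up to $-\kappa(D(x,y))$. So $U$ determines $S$.

"$(1)\Leftrightarrow(3)$": The support depends only on the graph, mechanisms and decoder, so (3) implies (1). Conversely, suppose that $S=S'$. Spread the probability that $\mathcal M$ gives to each pair uniformly over the triples $(\epsilon',I',t')$ that generate it in $\mathcal M'$. The resulting distribution has full support and produces the required pair distribution. ∎

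*Proof of Cor. 1.* Let $\mathcal A=\{A:u_{\mathcal G}(A)\ne0\}$ and $\sigma(i)=\{A\in\mathcal A:i\notin A\}$.

The function $\kappa$ determines the skeleton and the v-structures. Indeed, $i$ and $k$ are adjacent exactly when $\kappa(\{i,k\})=1$. A path $i-l-k$ with non-adjacent ends is a v-structure exactly when $\kappa(\{i,l,k\})=2$. By (8), two distinct nodes with equal $\sigma$ would therefore be twins. So $\sigma$ is injective in both models.

Fix $x\in\mathcal X$, and let $L_A$ be the level set of $z_A$ through $x$. These sets are distinct for distinct $A$. Comparing the terms of $U=U'$ that contain $x$ gives a bijection $\mathcal A\to\mathcal A'$ that preserves the sets $L_A$ and their coefficients. For every subfamily $\mathcal F\subseteq\mathcal A$,
$$\Big|\bigcap_{A\in\mathcal F}L_A\Big|=\prod_{i:\,\sigma(i)\supseteq\mathcal F}|\mathcal Z_i|.$$
By Möbius inversion, the products $\prod_{i:\,\sigma(i)=\mathcal F}|\mathcal Z_i|$ agree in the two models. Each has at most one factor.

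We obtain a bijection $\psi_x$ of the nodes that preserves $|\mathcal Z_i|$ and induces the bijection $\mathcal A\to\mathcal A'$. It carries $u_{\mathcal G}$ to $u_{\mathcal G'}$, so by (8) it preserves the skeleton and the v-structures.

If $\mathcal G$ has no nontrivial symmetry, then $\psi_x$ does not depend on $x$. After relabeling, $\theta_A=\theta_A'$ for all $A\in\mathcal A$. Each $j$ lies in some $A\in\mathcal A$, because $\kappa(\{j\})\ne\kappa(\emptyset)$. Taking intersections gives $\theta_{C_j}=\theta'_{C_j}$. ∎

### A.4 Proof of Theorem 3

**(a)** Step 1 of Appendix A.2 gives $n=n'$ and matches the components (4) of the two models. After relabeling and changing the signs of some $z_i'$, we have $S_i^-=S_i'^-$.

A pair lies in $S_i^-$ exactly when $I=i$ and $t<z_i(x)$. By independence,
$$\Pr\big((x,\tilde x)\in S_i^-\mid x\big)=Q_i(z_i(x)),\qquad Q_i(v)=\Pr(I=i,\ t<v).$$
The function $Q_i$ is continuous and strictly increasing. The left side is the same in both models, so $Q_i(z_i)=Q_i'(z_i')$ almost surely. Both sides are continuous and $x$ has full support, so equality holds everywhere. Hence $z_i'=Q_i'^{-1}(Q_i(z_i))$.

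**(b)** We have $\tilde x=x$ exactly when $I=\emptyset$ or $t=x_I$. Hence
$$\alpha(x):=\Pr(\tilde x=x\mid x)=\Pr(I=\emptyset)+\sum_i\Pr(I=i,\ t=x_i).$$
By assumption, $\alpha(v)+\alpha(w)=\alpha(x)+\alpha(y)$ holds exactly when $\{v_i,w_i\}=\{x_i,y_i\}$ for all $i$. So two distinct states $x,y$ differ in a single coordinate exactly when $\{v,w\}=\{x,y\}$ is the only solution.

The map $g'^{-1}\circ g$ is therefore an isomorphism between Cartesian products of complete graphs. By the Sabidussi–Vizing theorem [14], such an isomorphism permutes the factors and acts on each coordinate separately. ∎

## B Limitations & generalization

**Heterogeneous effects.** Condition (H) cannot be omitted. Suppose that each $f_j(\,\cdot\,;a)$ is a homeomorphism of $\mathbb R$. As observed in Ref. [2], an intervention on $i$ then changes only the $i$-th coordinate of $s^{-1}(z)$. These coordinates are the variables of an LCM with the empty graph and the same pair distribution, whose intervention values are $t'=f_I(\,\cdot\,;z_{\mathrm{pa}_I})^{-1}(t)$.

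**Connected contexts.** Condition (C) cannot be omitted from part 3 of Thm. 1. Consider the complete graph with
$$z_1=\eta_1,\qquad z_2=\gamma z_1+\eta_2,\qquad z_3=\alpha z_1+\beta z_2+\eta_3,$$
where the noise ranges over $\eta\in\mathbb R^3$ and $\gamma,\ \beta,\ \alpha+\beta\in[1,2]$.

Put $\beta^*=\beta+\alpha/\gamma$ if $I=1$, and $\beta^*=\beta$ otherwise. This is a convex combination of $\beta$ and $\alpha+\beta$, so it lies in $[1,2]$. With $\eta_3^*=z_3-\beta^*z_2$, the chain $1\to2\to3$ with mechanism $z_3=\beta^*z_2+\eta_3^*$ generates the same pairs. Both models satisfy (H), but the chain violates (C).

**Binary variables.** Theorem 2 fails with two states. In the saturated binary chain $1\to2\to3$, the only impossible pairs are
$$\{000,101\},\quad\{001,100\},\quad\{010,111\},\quad\{011,110\}.$$
A decoder that exchanges the first and third of these preserves $S$. It changes $U$, whose only terms with four states are the level sets of $z_2$. We do not classify binary models under arbitrary policies.

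**Grouped pairs.** Connectedness enters the proof of Thm. 1 only in Step 1. If it is known which pairs share a target, that step is unnecessary. Parts 2 and 3 then hold for all LCMs, including binary ones, and part 3 determines the orientation of every edge.

**Other assumptions.** Our proofs need single targets, interventions on every variable, and noise with full support in a product space. Properness excludes unbounded random slopes, for which $S$ need not be closed. Continuity excludes discrete variables that depend on continuous parents. We leave these cases open.
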